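\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{claim}[proposition]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}

\title{Memory-Efficient Adaptive Optimization\\ for Every Cover and Every Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SM3 optimizer saves memory by keeping one accumulator for each of $k$ sets
that cover the $d$ parameters. Its regret bound assumes that the iterates stay
within a known distance of the comparator, and it charges each set for its
largest squared gradient entry in every round. We remove both limitations, for
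arbitrary covers and with the same order of running time. First, we exchange
the sum over rounds with the maximum over a set, using a randomized rule that
monitors a few coordinates. Apart from an additive logarithmic term, the rule
needs $O(k\log d)$ memory, or $O(k)$ memory at the price of a factor
$\log^{1/4}d$ in the regret. Second, we give a variant that has no learning
rate and makes no assumption on the iterates. Up to logarithmic factors and
lower-order terms, it attains the exchanged bound with each coordinate weighted
by the comparator. If each parameter lies in a bounded number of sets, it also
matches, for all comparators at once, the best preconditioner that the cover
can represent for that comparator. This last guarantee is deterministic and
needs $2k$ stored numbers.
\end{abstract}

\section{Introduction}

Adagrad~\cite{duchi,mcmahan} and its descendants store a statistic for every
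parameter, so their state is as large as the model. The SM3 algorithm of Anil,
Gupta, Koren and Singer~\cite{sm3} avoids this cost. It takes any sets
$S_1,\ldots,S_k$ that cover the $d$ parameters, stores $k$ numbers, and runs in
time $O(\sum_r|S_r|)$ per step. On convex losses with gradients $g_t$, its
regret against a comparator $w^\star$ is at most
\begin{equation}\label{eq:sm3}
  2D\sum_{i=1}^d\sqrt{\min_{r:S_r\ni i}\ \sum_{t=1}^T\ \max_{j\in S_r}g_t^2(j)}\,,
\end{equation}
provided that the learning rate is $D$ and that
$\norm{w_t-w^\star}_\infty\le D$ for all $t$ \cite[Proposition~1]{sm3}.

This guarantee has two weaknesses. If the parameters in a set are active in
different rounds, the set is charged for all of their activity. In addition,
the single number $D$ must be known in advance and must bound the whole
trajectory, and it multiplies every coordinate, even those where $w^\star$
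vanishes. Both weaknesses are easy to repair with $\Omega(d)$ memory. We repair
them with about $k$ words, in time $O(\sum_r|S_r|)$ per step, however the sets
overlap.

Our first algorithm works under the hypotheses of \eqref{eq:sm3}. With high
probability its regret is at most
\begin{equation}\label{eq:swap}
  2D\sum_{i=1}^d\sqrt{\min_{r:S_r\ni i}\ \max_{j\in S_r}\ \sum_{t=1}^T g_t^2(j)}\,,
\end{equation}
and a different learning rate brings the constant arbitrarily close to
$\sqrt2$. On $n\times n$ matrices, the actual regret of SM3 can exceed
\eqref{eq:swap} by a factor $\Omega(\sqrt n)$. The maxima in \eqref{eq:swap}
cannot be tracked in small memory: already for $k=1$, estimating the largest
coordinate sum of a stream to a small constant relative error takes $\Omega(d)$
bits~\cite{ams}. We therefore let the accumulators underestimate these maxima,
and prove that the total damage is a small fraction of Adagrad's own bound.

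Our second algorithm dispenses with $D$ and needs only a bound on the gradient
norms. Its regret adapts to the size and location of the entries of $w^\star$.
For the usual cover of a tensor of fixed order by its slices, it competes with
the best choice of slice-wise step sizes for each $w^\star$, up to a
logarithmic factor. The resulting bound can be polynomially smaller than
\eqref{eq:swap}, and even than the bound of Adagrad with full memory.

\subsection{Related work}

The closest work is \cite{sm3}, from which we take the cover abstraction and
the minimum over covering sets. Adafactor~\cite{adafactor}, diagonal
Shampoo~\cite{shampoo} and extreme tensoring~\cite{et} use products of slice
statistics, and Spring et al.~\cite{spring} store the optimizer state in
hash-based sketches. Blockwise methods~\cite{zheng,nguyen,matrixadagrad} keep
one sum for each block of a partition; see~\cite{xie} for a unified analysis of
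structured preconditioners. Sketchy~\cite{sketchy} compresses full-matrix
preconditioners. We know of no earlier linear-time method that attains
\eqref{eq:swap} for arbitrary covers in small memory.
Section~\ref{sec:disc} compares the bounds.

Sampling an item of a stream and counting its later occurrences is a classical
technique \cite{ams,gibbons}, known as sample-and-hold~\cite{estan}. The
robustness of sampling to adaptive inputs is studied in~\cite{beneliezer}. Our
contributions here are to sample in proportion to the regret incurred, and to
charge that regret to increases of the $k$ accumulators.

Comparator-adaptive, or parameter-free, learning goes back at least
to~\cite{streeter}. Its per-coordinate algorithms store statistics for every
parameter. Our building block is a coin-betting learner
\cite{orabonapal,cutkoskyorabona,freegrad} in a time-varying norm. Guarantees
of this kind are due to Cutkosky~\cite{varying}, as is the idea of adding the
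predictions of several learners~\cite{combining}. Mechanic~\cite{mechanic}
saves memory by recovering a stored direction from a rescaled iterate. We
choose a form of the learner in which $k+1$ overlapping copies share one
vector, and recover that vector from the iterate in the same way.

\section{Preliminaries}

\subsection{Online optimization}

In round $t=1,\ldots,T$ the algorithm plays $w_t\in\reals^d$ and observes a
subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. Its regret satisfies
\[
  R_T(w^\star)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w^\star)\big)
  \le\sum_{t=1}^T g_t\cdot(w_t-w^\star).
\]
The adversary is adaptive: $\ell_t$ and $g_t$ may depend on $w_1,\ldots,w_t$
and on the adversary's own randomness, but it has no other access to the
algorithm's coins. Some adaptivity is unavoidable, since even for fixed losses
the gradients depend on the coins through the iterates. For i.i.d.\ losses,
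regret bounds give convergence rates for the average iterate~\cite{cesa}.

Memory is counted in words, each holding an index or a real number. As
in~\cite{sm3}, we do not count the iterate, the current gradient, or the
description of the cover. Arithmetic operations, elementary functions and
biased coin flips take unit time.

\subsection{Adaptive methods}

Fix nonempty sets $S_1,\ldots,S_k$ with union $[d]$, and define
\[
  \gamma_t(i)=\sum_{s\le t}g_s^2(i),\quad
  \nu^\star_t(i)=\min_{r:S_r\ni i}\max_{j\in S_r}\gamma_t(j),\quad
  B_T=\sum_i\sqrt{\gamma_T(i)},\quad
  B^\star_T=\sum_i\sqrt{\nu^\star_T(i)}.
\]
Adagrad's bound is $O(DB_T)$, the bound \eqref{eq:swap} is $2DB_T^\star$, and
$B_T\le B^\star_T$. We use the convention $0/0=0$ and the standard inequality
\begin{equation}\label{eq:sqrt}
  \sum_{j=1}^n\frac{x_j}{\sqrt{x_1+\cdots+x_j}}\le2\sqrt{x_1+\cdots+x_n}
  \qquad(x_j\ge0).
\end{equation}

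A \emph{cover preconditioner} is a vector $h(i)=\min_{r:S_r\ni i}a_r$ with
$a_1,\ldots,a_k>0$. These are the preconditioners that SM3 can represent.
Gradient descent from the origin with a fixed preconditioner $h$ has the
following standard regret bound, after optimizing over the learning rate:
\begin{equation}\label{eq:P}
  P_T(h,w^\star)=\sqrt{\sum_i h(i)\,w^\star(i)^2\cdot\sum_i\frac{\gamma_T(i)}{h(i)}}\,.
\end{equation}
The \emph{overlap} $\Delta$ is the largest number of sets that contain one
coordinate. It equals $2$ for the rows and columns of a matrix.

\section{The PSM Algorithm}

The algorithm keeps an accumulator $\mu(r)$ for each set. It raises $\mu(r)$
only when it has evidence that some coordinate of $S_r$ has accumulated that
much. One source of evidence is the average $\sigma(r)/|S_r|$ of $\gamma_t$
over the set. The other is a small collection of \emph{probes}. A probe sits on
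one coordinate and counts its squared gradients from the moment the probe is
created. We call the method \emph{Probed Set Maxima}, or PSM.

An entry $g_t(i)$ contributes a cost $g_t^2(i)/\sqrt{\min_{r:S_r\ni i}\mu(r)}$
to the regret analysis, and we create probes at a rate proportional to this
cost. A coordinate whose step size is too large thus attracts a probe, which
then corrects the step size. The total cost $A$ serves as a clock by which
probes expire.

Fix $\eps\in(0,1/10]$, $\delta\in(0,1)$, and an integer $q\ge1$ that trades
memory for regret. Set
\begin{gather*}
  \rho=\eps^{1/q},\qquad K=k\log_{1+\eps}(16d^4/\eps^6),\qquad L=\ln(2dT/\delta),\\
  m=2(K+qL)/\eps,\qquad M=\lceil2m\ln(1/\rho)+2L\rceil+2 .
\end{gather*}
For $y>0$, let $\lceil y\rceil_\eps$ be the least integer power of $1+\eps$
that is at least $y$.

\begin{algorithm}[H]
\caption{PSM-I}
\begin{algorithmic}[1]
\State \textbf{parameters:} learning rate $\eta$, and $\eps,\rho,m,M$ as above
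\State initialize $w_1=0$, $A=0$, $\mu(r)=\sigma(r)=0$ for all $r$, and no probes
\For{$t=1,\ldots,T$}
  \State receive $g_t$
  \For{$i=1,\ldots,d$ such that $x=g_t^2(i)>0$}\label{line:first}
    \State discard all probes whose stamp is less than $\rho A$
    \State add $x$ to the count of every probe on $i$
    \State $z\gets$ the maximum of $x$ and these counts
    \For{all $r$ with $S_r\ni i$}
      \State $\sigma(r)\gets\sigma(r)+x$
      \State $\mu(r)\gets\max\{\mu(r),\ \lceil z\rceil_\eps,\ \lceil\sigma(r)/|S_r|\rceil_\eps\}$
    \EndFor
    \State $c\gets x/\sqrt{\min_{r:S_r\ni i}\mu(r)}$;\quad $A\gets A+c$
    \State flip a coin with success probability $1-e^{-mc/A}$
    \If{it succeeds and fewer than $M$ probes are stored}
      \State create a probe on $i$ with count $x$ and stamp $A$\label{line:last}
    \EndIf
  \EndFor
  \For{$i=1,\ldots,d$}
    \State $\nu_t(i)\gets\min_{r:S_r\ni i}\mu(r)$;\quad
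           $w_{t+1}(i)\gets w_t(i)-\eta\,g_t(i)/\sqrt{\nu_t(i)}$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The values $\nu_t(i)$ are computed on demand. For fixed $\eps$ the memory is
therefore
\begin{equation}\label{eq:memory}
  O(k+M)=O\Big(k+\frac{k\log(2d)}{q}+\log\frac{2dT}{\delta}\Big).
\end{equation}
We keep the probes in a doubly linked list sorted by coordinate, which is
traversed once per round, and in a queue sorted by stamp. A round then takes
time $O(\sum_r|S_r|+M)$. We may assume $M\le d$, since otherwise we can store
$\nu_t=\gamma_t$, which satisfies Claims~\ref{cl:det} and~\ref{cl:cost} below.
So the time per round is $O(\sum_r|S_r|)$.

\begin{proposition}\label{prop:one}
For every cover and every adaptive sequence of convex losses, the following
holds with probability at least $1-\delta$. For all $w^\star$ and $D$ with
$\max_{t\le T}\norm{w_t-w^\star}_\infty\le D$, PSM-I satisfies
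\begin{equation}\label{eq:one}
  R_T(w^\star)\le\frac{\sqrt{1+\eps}\,D^2}{2\eta}\,B^\star_T
  +\frac{\eta\sqrt q}{1-3\eps}\,B_T .
\end{equation}
In particular, if $\eta=D/(\sqrt2\,q^{1/4})$, then
\[
  R_T(w^\star)\le\frac{\sqrt2\,q^{1/4}}{1-3\eps}\,D
  \sum_{i=1}^d\sqrt{\min_{r:S_r\ni i}\max_{j\in S_r}\sum_{t=1}^Tg_t^2(j)}\,.
\]
The same holds if the iterates are clipped to a box that contains $w^\star$.
\end{proposition}

With $q=1$, $\eps=1/10$ and $\eta=D$, the two coefficients in \eqref{eq:one}
sum to less than $2D$, which gives \eqref{eq:swap}. With
$q=\lceil\ln(2d)\rceil$, the memory is $O(k+\log(2dT/\delta))$ and the regret
is $O(DB_T^\star\log^{1/4}(2d))$. Neither statement depends on the overlap.

The proof rests on two properties of the accumulators, proved in
Appendix~\ref{app}. We put $\nu_0=0$.

\begin{claim}\label{cl:det}
On every run, $\nu_t(i)$ is nondecreasing in $t$, and
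\[
  g_t^2(i)\le\nu_t(i)\le(1+\eps)\,\nu_t^\star(i),\qquad
  \nu_t(i)\le(1+\eps)\big(\nu_{t-1}(i)+\norm{g_t}_\infty^2\big).
\]
\end{claim}

\begin{claim}\label{cl:cost}
Even if the adversary sees all past values of $\mu$, with probability at least
$1-\delta$,
\[
  \sum_{t=1}^T\sum_{i=1}^d\frac{g_t^2(i)}{\sqrt{\nu_t(i)}}
  \le\frac{2\sqrt q}{1-3\eps}\,B_T .
\]
\end{claim}

Claim~\ref{cl:cost} is the main step. It replaces the inequality
$\nu_t\ge\gamma_t$ used in~\cite{sm3}, which fails here. A probe has no visible
effect until its count overtakes an accumulator, so the analysis can postpone
each coin flip until that moment. The entries whose flips are still postponed
obey \eqref{eq:sqrt}. Each postponed flip that succeeds raises an accumulator,
which can happen only $K$ times in the relevant range of values. This limits
the total cost of the flips that fail.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
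Fix $i$, and write $h_t=\sqrt{\nu_t(i)}$ and $e_t=w_t(i)-w^\star(i)$. If
$h_t>0$, then $e_{t+1}^2\le(e_t-\eta g_t(i)/h_t)^2$, with or without clipping.
Hence
\[
  g_t(i)\,e_t\le\frac{h_t}{2\eta}(e_t^2-e_{t+1}^2)+\frac{\eta\,g_t^2(i)}{2h_t}.
\]
If $h_t=0$, then $g_t(i)=0$ and this inequality is trivial. Since $h_t$ is
nondecreasing,
\[
  \sum_t h_t(e_t^2-e_{t+1}^2)\le\sum_t(h_t-h_{t-1})e_t^2\le D^2h_T .
\]
Now sum over $i$, bound $h_T$ by Claim~\ref{cl:det}, and apply
Claim~\ref{cl:cost}. The latter applies because the iterates are functions of
the past gradients and the past values of $\mu$.
\end{proof}

\subsection{PSM-II}

We next remove the learning rate and the hypothesis on the iterates. Assume
that $\norm{g_t}_2\le G$ for a known $G>0$. Fix any $\kappa>0$, which will
bound the regret against the origin, and let $\omega=\kappa/(k+1)$.

The algorithm adds the predictions of $k+1$ learners. Learner $0$ uses the
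probed accumulators, and learner $r\ge1$ is confined to $S_r$. Their weights
and seminorms are
\[
  \pi^0_t(i)=\frac{G}{G+\sqrt{\nu_t(i)}},\qquad
  \pi^r_t(i)=\mathbf 1[i\in S_r]\quad(r\ge1),\qquad
  \norm v_{r,t}^2=\sum_i\pi_t^r(i)\,v(i)^2 .
\]
For $x\ge0$ and $V>0$ define
\[
  \psi(x,V)=\max_{0\le\beta\le1/(2G)}(\beta x-\beta^2V),\qquad
  F(x,V)=\frac{\omega G^2}{V}e^{\psi(x,V)},\qquad
  \alpha(x,V)=\frac{F(x,V)}{2\max\{V,Gx\}} .
\]
The maximum is attained at $\beta=x/(2\max\{V,Gx\})$. Each learner predicts a
coordinatewise multiple of the same vector $\theta_t=-\sum_{s\le t}g_s$. The
total multiplier is
\[
  s_t(i)=\alpha_t(0)\,\pi_t^0(i)+\sum_{r:S_r\ni i}\alpha_t(r)>0,
\]
with $\alpha_t(r)$ as in the pseudocode. It can be computed on demand, so
$\theta_t$ and the iterate can occupy the same array.

\begin{algorithm}[H]
\caption{PSM-II}
\begin{algorithmic}[1]
\State \textbf{parameters:} $G,\kappa$, and $\eps,\rho,m,M$ as above
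\State initialize as in PSM-I;\ $V_0(r)=G^2$ and $\alpha_0(r)=\alpha(0,G^2)$ for $r=0,\ldots,k$
\For{$t=1,\ldots,T$}
  \State receive $g_t$
  \State overwrite each $w_t(i)$ with $\theta_t(i)=w_t(i)/s_{t-1}(i)-g_t(i)$
  \State $V_t(r)\gets V_{t-1}(r)+\norm{g_t}_{r,t-1}^2$ for $r=0,\ldots,k$
  \State execute lines \ref{line:first}--\ref{line:last} of PSM-I
  \State $\alpha_t(r)\gets\alpha(\norm{\theta_t}_{r,t},V_t(r))$ for $r=0,\ldots,k$
  \State overwrite each $\theta_t(i)$ with $w_{t+1}(i)=s_t(i)\,\theta_t(i)$
\EndFor
\end{algorithmic}
\end{algorithm}

The memory is again \eqref{eq:memory}, and the time per round is again
$O(\sum_r|S_r|)$.

\begin{proposition}\label{prop:two}
Let $\Lambda=2\ln\big(e+20(k+1)GT^2\norm{w^\star}_2/\kappa\big)$. For every
cover and every adaptive sequence of convex losses with $\norm{g_t}_2\le G$,
PSM-II has the following guarantees.

\smallskip\noindent
(a) With probability at least $1-\delta$, for all $w^\star\in\reals^d$,
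\[
  R_T(w^\star)\le\kappa+8q^{1/4}
  \sqrt{\Lambda\,(B_T+G\Lambda)\sum_{i=1}^d w^\star(i)^2\Big(\sqrt{\nu_T^\star(i)}+G\Big)}\,.
\]

\noindent
(b) On every run, for all $w^\star\in\reals^d$ and all partitions of $[d]$ into
possibly empty parts $I_r\subseteq S_r$,
\begin{equation}\label{eq:group}
  R_T(w^\star)\le\kappa+4\sqrt\Lambda\sum_{r=1}^k
  \sqrt{\sum_{i\in I_r}w^\star(i)^2\sum_{j\in S_r}\gamma_T(j)}
  +4G\Lambda\norm{w^\star}_1 .
\end{equation}
Consequently, with the infimum taken over all cover preconditioners,
\begin{equation}\label{eq:best}
  R_T(w^\star)\le\kappa+4\sqrt{\Delta\Lambda}\ \inf_hP_T(h,w^\star)
  +4G\Lambda\norm{w^\star}_1 .
\end{equation}
Part (b) still holds if learner $0$ and the steps taken from PSM-I are omitted.
The algorithm is then deterministic and stores $2k$ numbers between rounds.
\end{proposition}

The bound in (a) is at most
$\kappa+8q^{1/4}\sqrt\Lambda\,\norm{w^\star}_\infty\big(B_T^\star+G(d+\Lambda)\big)$.
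Thus the trajectory-dependent $D$ of \eqref{eq:swap} is replaced by
$\norm{w^\star}_\infty$, which need not be known. Constant regret at the origin
forces a square-root logarithmic factor even in one
dimension~\cite{streeter,orabona}.

We first state the guarantee of a single learner. It is of the type obtained
in~\cite{cutkoskyorabona,varying}. Because we need this particular form of the
prediction, Appendix~\ref{app} gives a proof.

\begin{claim}\label{cl:bet}
Fix $r\in\{0,\ldots,k\}$, and let
$w^r_{t+1}(i)=\alpha_t(r)\pi^r_t(i)\theta_t(i)$, with $\theta_0=0$. Suppose $u$
vanishes outside the support of $\pi_T^r$. Put $U^2=\sum_iu(i)^2/\pi^r_T(i)$
and $Q=V_T(r)-G^2$. Then for every
$\Lambda\ge2\ln\big(e+4UV_T(r)^{3/2}/(\omega G^2)\big)$,
\[
  \sum_{t=1}^Tg_t\cdot(w_t^r-u)\le\omega+4U\sqrt{\Lambda(Q+G^2\Lambda)}\,.
\]
\end{claim}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By induction, $\theta_t=-\sum_{s\le t}g_s$ and $w_t=\sum_{r=0}^kw_t^r$. So for
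any decomposition $w^\star=\sum_ru_r$,
\[
  R_T(w^\star)\le\sum_{r=0}^k\sum_{t=1}^Tg_t\cdot(w^r_t-u_r).
\]
Each $u_r$ below is a restriction of $w^\star$ to a set of coordinates. We have
$V_T(r)\le2TG^2$. Also $\nu_T(i)\le1.1\,TG^2$, so
$U\le\sqrt{3T}\norm{w^\star}_2$ for every learner. Since
$4\sqrt3\cdot2^{3/2}<20$, Claim~\ref{cl:bet} applies to all learners with the
stated $\Lambda$. The terms $\omega$ sum to $\kappa$.

For (a), take $u_0=w^\star$ and $u_r=0$ for $r\ge1$. Claim~\ref{cl:det} gives
$\sqrt{\nu_t(i)}\le\sqrt{1.1}\,(G+\sqrt{\nu_{t-1}(i)})$. On the event of
Claim~\ref{cl:cost}, learner $0$ therefore has
\[
  Q=\sum_{t,i}\frac{G\,g_t^2(i)}{G+\sqrt{\nu_{t-1}(i)}}
  \le\frac{2\sqrt{1.1}}{0.7}\,G\sqrt q\,B_T\le3G\sqrt q\,B_T .
\]
Claim~\ref{cl:det} also gives
$U^2\le\frac{\sqrt{1.1}}G\sum_iw^\star(i)^2\big(\sqrt{\nu^\star_T(i)}+G\big)$.
Substituting into Claim~\ref{cl:bet} proves (a), because $3\sqrt{1.1}<4$.

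For (b), take $u_0=0$, and let $u_r$ be the restriction of $w^\star$ to $I_r$.
Learner $r$ has $U=\norm{u_r}_2$ and $Q=Q_r:=\sum_{j\in S_r}\gamma_T(j)$. Since
$\sum_r\norm{u_r}_2\le\norm{w^\star}_1$, we obtain \eqref{eq:group}. Given
$h(i)=\min_{r:S_r\ni i}a_r$, assign each $i$ to a part $I_r$ whose index attains
this minimum. By the Cauchy--Schwarz inequality,
\[
  \Big(\sum_r\norm{u_r}_2\sqrt{Q_r}\Big)^2
  \le\sum_ra_r\norm{u_r}_2^2\cdot\sum_j\gamma_T(j)\sum_{r:S_r\ni j}\frac1{a_r}
  \le\Delta\,P_T(h,w^\star)^2 .
\]
This proves \eqref{eq:best}. Learner $0$ contributed only the term $\omega$, so
it can be omitted.
\end{proof}

\section{Discussion}\label{sec:disc}

The bound \eqref{eq:swap} is optimal up to a constant as a function of the $k$
set maxima. Given limits $b_r$ on these maxima, take linear losses with
independent random signs and $g_t^2(i)=\min_{r:S_r\ni i}b_r/T$. By Khintchine's
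inequality, every algorithm has expected regret
$\Omega\big(D\sum_i\sqrt{\min_{r:S_r\ni i}b_r}\big)$ on a cube of side $D$. We
now describe when the new bounds are much smaller than the earlier ones.

\paragraph{Activation patterns.}
SM3 is accurate when the parameters of a set have similar gradients in each
round. PSM needs only their totals to be similar. Consider $n\times n$ matrices
covered by rows and columns, with iterates clipped to $[0,1]^{n\times n}$, so
that $D=1$. For $T=nH$ rounds, use linear losses with $g_t(i,j)=-1$ if
$j-i\equiv t\pmod n$, and $g_t(i,j)=0$ otherwise. Then $B_T^\star=n^2\sqrt H$.

Every row and column has one active entry in each round. Hence both variants of
SM3 in~\cite{sm3} use the step size $\eta/\sqrt t$ on the active entries. At
least half of the entries have their $s$-th activation no earlier than round
$sn/2$, for every $s$. Such an entry moves by at most $\eta\sqrt{8H/n}$ in
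total. If $H\le n/(32\eta^2)$, it never exceeds $1/2$, so the regret against
the all-ones matrix is at least
\[
  n^2H/4=\sqrt H\,B_T^\star/4 .
\]
Taking the largest such $H$ gives $\Omega(\sqrt n\,B_T^\star)$ for the
prescribed rate $\eta=1$, and $\Omega(n^{1/4}B_T^\star)$ for every
$\eta\le n^{1/4}$.

For larger $\eta$, let every entry of $g_t$ be $(-1)^t$, for an even number
$T\ge\eta^2$ of rounds. Each pair of rounds costs at least $\eta/\sqrt T$ per
entry, while every comparator has total loss zero. The regret is at least
$\eta B_T^\star/2$. Thus no fixed learning rate lets SM3 guarantee
\eqref{eq:swap} within a factor $o(n^{1/4})$.

\paragraph{Choice of covers.}
With PSM-II the cover can describe the comparator as well as the gradients. The
sum in \eqref{eq:group} has the form of an overlapping group
norm~\cite{obozinski}. Suppose that $\gamma_T=T$ on all entries of an
$n\times n$ matrix, and that $w^\star$ is the indicator of the union of an
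unknown row and an unknown column. The leading term of \eqref{eq:group} is
$O(n\sqrt{T\Lambda})$. In contrast, \eqref{eq:sm3}, \eqref{eq:swap} and
Adagrad's bound are all $\Omega(n^2\sqrt T)$. Every preconditioner that is
constant on rows, or constant on columns, has
$P_T(h,w^\star)\ge n^{3/2}\sqrt T$.

For covers of large overlap, \eqref{eq:best} loses a factor $\sqrt\Delta$,
whereas Propositions~\ref{prop:one} and~\ref{prop:two}(a) lose nothing. One
might try to remove this factor by solving for a nearly optimal cover
preconditioner. That problem is intractable, even offline with full memory.

\begin{proposition}\label{prop:hard}
For every constant $C\ge1$, given a cover and a vector $\gamma_T$, it is
NP-hard to approximate $\inf_hP_T(h,\mathbf 1)$ within a factor $C$.
\end{proposition}

The proof is in Appendix~\ref{app}. The proposition does not exclude algorithms
that match this benchmark without computing it.

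\paragraph{Comparison with earlier bounds.}
The refined statistics $\nu'_t$ of SM3-II satisfy $\nu_t'\ge\nu^\star_{t-1}$,
since each of its accumulators dominates $\gamma_{t-1}$ on its
set~\cite{sm3}. So \eqref{eq:swap} also improves the bound for SM3-II, apart
from the contribution of the last round.

Extreme tensoring has the bound $D\sqrt{2B_T\sum_ih(i)}$, with the learning
rate optimized in hindsight, where $h(i)^2$ is the geometric mean of the sums
of $\gamma_T$ over the slices through $i$~\cite{et}. Each of these sums is at
least $\nu_T^\star(i)$. Optimizing \eqref{eq:one} in the same way, with $q=1$,
gives $(1+O(\eps))D\sqrt{2B_TB_T^\star}$. This is never larger by more than a
factor $1+O(\eps)$, and it is smaller by a factor of order $n^{1/4}$ in the
examples above.

The blockwise regret bounds of~\cite{zheng,matrixadagrad} require a partition
and bounded iterates. Up to the logarithmic factor and the additive terms,
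\eqref{eq:group} recovers them for all partitions contained in the cover
simultaneously.

\section{Summary}

The regret bound of SM3 can be improved for every cover without changing the
order of its running time. The sum and the maximum can be exchanged, and the
assumed bound on the iterates can be replaced by the entries of the comparator.

The exchange uses randomization, and costs either a factor $\log d$ in memory
or a factor $\log^{1/4}d$ in regret. We do not know whether these costs are
necessary. Our results are theoretical: the constants in the memory bound are
large, and we have not run experiments.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Claim~\ref{cl:det}}

\begin{proof}
The accumulators never decrease, and $z\ge x$ gives $\nu_t(i)\ge g_t^2(i)$. Let
$\mu_t(r)$ be the value of $\mu(r)$ after round $t$. Up to that round, every
value $z$ or $\sigma(r)/|S_r|$ used to update $\mu(r)$ is at most
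$\max_{j\in S_r}\gamma_t(j)$. Rounding loses a factor of at most $1+\eps$, so
$\nu_t(i)\le(1+\eps)\nu^\star_t(i)$.

At the start of round $t$, the average $\sigma(r)/|S_r|$ and the counts of all
probes on coordinates of $S_r$ are at most $\mu_{t-1}(r)$. During the round
each grows by at most $\norm{g_t}_\infty^2$. A new probe is first read in a
later round. Therefore
$\mu_t(r)\le(1+\eps)(\mu_{t-1}(r)+\norm{g_t}_\infty^2)$. Take the minimum over
the sets containing $i$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:cost}}

\begin{proof}
Call one iteration of the loop in lines \ref{line:first}--\ref{line:last} an
\emph{item}. Number the items $1,\ldots,N$, where $N\le dT$; the claim is
trivial on runs with $N=0$. Item $n$ has a coordinate $i_n$, a weight $x_n$,
and a \emph{level} $v_n$, which is $\min_{r:S_r\ni i_n}\mu(r)$ just after its
update. Put
\[
  c_n=x_n/\sqrt{v_n},\qquad A_n=c_1+\cdots+c_n,\qquad\lambda_n=mc_n/A_n .
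\]
If item $n$ belongs to round $t$, then $v_n\le\nu_t(i_n)$. It thus suffices to
bound $A_N$.

Condition on the adversary's randomness. Realize the coins by independent
standard exponential variables $\xi_n$, where coin $n$ succeeds if
$\xi_n\le\lambda_n$. We analyze the algorithm without the limit of $M$ probes.
Step~2 shows that, outside a failure event, the limit has no effect.

\medskip\noindent\emph{Step 1: two deterministic facts.}
Let $Y=\max_j\gamma_T(j)$. All accumulators, and hence all levels, are at most
$2Y$. The items of a maximizing coordinate give $A_N\ge Y/\sqrt{2Y}$, so
\begin{equation}\label{eq:top}
  \mu(r)\le2Y\le4A_N^2\qquad\text{throughout the run.}
\end{equation}
Next, let $y_n$ be the total weight on coordinate $i_n$ up to and including
item $n$. The update by set averages ensures $v_n\ge y_n/d$. So an item of
level at most $\tau$ has $y_n\le d\tau$ and $c_n\le\sqrt d\,x_n/\sqrt{y_n}$. By
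\eqref{eq:sqrt}, such items cost at most $2d\sqrt\tau$ on each coordinate.
Hence
\begin{equation}\label{eq:low}
  \sum_{n:\,v_n\le\tau}c_n\le2d^2\sqrt\tau\qquad\text{for every }\tau>0.
\end{equation}

\medskip\noindent\emph{Step 2: the number of probes.}
Fix $a\in[dT]$. Here and in Step~3, there is nothing to prove on runs with
fewer than $a$ items. Let $Z_a$ count the successes among the items $p>a$ with
$\rho A_p\le A_a$. Since $\lambda_p\le m\ln(A_p/A_{p-1})$, the rates
$\lambda_p$ of these items sum to at most $m\ln(1/\rho)$.

Both $\lambda_p$ and the condition $\rho A_p\le A_a$ are determined before coin
$p$ is flipped. The conditional expectation of $2^{\mathbf 1[\text{success}]}$
is $2-e^{-\lambda_p}\le e^{\lambda_p}$. It follows that
$\E\,2^{Z_a}\le e^{m\ln(1/\rho)}$. By Markov's inequality, except with
probability $e^{-L}$,
\begin{equation}\label{eq:Z}
  Z_a\le2m\ln(1/\rho)+2L .
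\end{equation}
Suppose the oldest probe stored after item $n$ was created at item $a<n$. Then
$A_a\ge\rho A_{n-1}$, so $Z_a$ counts all stored probes except those created at
items $a$ and $n$. If \eqref{eq:Z} holds for all $a$, there are thus never more
than $M$ probes, and the runs with and without the limit coincide.

\medskip\noindent\emph{Step 3: exposing the coins late.}
Fix $a\in[dT]$ and reveal $\xi_1,\ldots,\xi_{a-1}$. These determine the run up
to the computation of $A_a$. Call an item $n\ge a$ \emph{high} if
\[
  v_n>\tau_a:=\big(\eps A_a/(2d^2)\big)^2 .
\]
We follow the run through the items $n>a$ for as long as
$\rho A_{n-1}\le A_a$. During this time, no probe created at item $a$ or later
is discarded.

The coin of an item that is not high is revealed immediately. The coins of high
items are \emph{exposed} according to the following rule. Call a coordinate
\emph{caught} once one of its high items has been exposed as a success. On
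reaching item $n$, let $i=i_n$, and let $v_n^-$ be $\min_{r:S_r\ni i}\mu(r)$
just before the update. For an item $p\le n$ on coordinate $i$, let $X_{p,n}$
be the total weight on $i$ from item $p$ to item $n$ inclusive. A probe created
at $p$ would have this count. If $i$ is not caught, expose the unexposed high
items $p<n$ on $i$ that satisfy
\[
  X_{p,n}>v_n^- ,
\]
oldest first, stopping at the first success. Since $X_{p,n}$ decreases in $p$,
the exposed high items of each coordinate always form an initial segment of its
high items.

The coins seen so far determine the update of $\mu$ at item $n$. Indeed, if $i$
is now caught, any probe on $i$ from an unexposed item is younger than the
exposed success, and has a smaller count. If $i$ is not caught, any such probe
has count at most $v_n^-$. When such a probe can exist, $v_n^-$ is a power of
$1+\eps$, and it is at most $\mu(r)$ for all $S_r\ni i$. So the probe cannot
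change an accumulator, even after rounding.

By induction, the values of $\mu$, $\sigma$ and $A$, the adversary's gradients,
and the choice of the next coin to examine are all functions of the coins
already seen. Consequently, when item $p$ is exposed, $\lambda_p$ is known and
the conditional probability of failure is $e^{-\lambda_p}$.

Start a process at $1$. Multiply it by $e^{\lambda_p/2}$ at each exposed
failure and by $1/2$ at each exposed success. With $y=e^{-\lambda_p/2}$, the
expected multiplier is $y+(1-y^2)/2\le1$, so the process is a nonnegative
supermartingale. By Ville's maximal inequality it stays below $e^L$, except
with probability $e^{-L}$. In that case, at all times,
\begin{equation}\label{eq:ville}
  \sum_{\text{exposed failures }p}\lambda_p
  \le2\big(\#\{\text{exposed successes}\}+L\big).
\end{equation}
By a union bound, \eqref{eq:Z} and \eqref{eq:ville} hold for all $a\in[dT]$
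with probability at least $1-2dTe^{-L}=1-\delta$. We assume this from now on.

\medskip\noindent\emph{Step 4: the cost of one window.}
Let $a\le b\le N$ with $\rho A_b\le A_a$, and run the procedure of Step~3 from
$a$ through $b$. Let $J(a,b)$ count the items in $[a,b]$ at which some
accumulator strictly increases from a value above $\tau_a$.

At most one success is exposed at each item $n$. If it belongs to item $p$,
then $X_{p,n}>v_n^-\ge v_p>\tau_a$, so an accumulator of value $v_n^-$ strictly
increases at item $n$. There are therefore at most $J(a,b)$ exposed successes.
Since $c_p\le\lambda_pA_N/m$, inequality \eqref{eq:ville} bounds the total cost
of the exposed failures by $2A_N(J(a,b)+L)/m$.

Fix a coordinate, and let $p_1<p_2<\cdots$ be its high items in $[a,b]$ that
are not exposed failures. We claim that $v_{p_j}\ge X_{p_1,p_j}$ for every $j$.
For $j=1$ this follows from $z\ge x$. Let $j>1$. If $p_1$ has been exposed by
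the time item $b$ is processed, its coin succeeded. Its probe is then present
at item $p_j$, and the inequality follows. Otherwise the coordinate has not
been caught. As $p_1$ was not exposed at item $p_j$, we have
$X_{p_1,p_j}\le v_{p_j}^-\le v_{p_j}$.

Write $y_{a,b}(i)$ for the total weight on coordinate $i$ in $[a,b]$. Applying
\eqref{eq:sqrt} to the items $p_j$ of each coordinate, we obtain
\begin{equation}\label{eq:window}
  \sum_{n\in[a,b]:\ v_n>\tau_a}c_n
  \le\frac{2A_N}m\big(J(a,b)+L\big)+2\sum_i\sqrt{y_{a,b}(i)}\,.
\end{equation}

\medskip\noindent\emph{Step 5: summing over windows.}
Set $b_1=N$. While $A_{b_j}\ge\eps A_N$, let $a_j$ be the first item with
$A_{a_j}\ge\rho A_{b_j}$, and put $b_{j+1}=a_j-1$, where $A_0=0$. Then
$A_{b_{j+1}}<\rho A_{b_j}$. Since $\rho^q=\eps$, this produces at most $q$
disjoint windows $[a_j,b_j]$. The items that precede all windows cost less than
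$\eps A_N$. By \eqref{eq:low} with $\tau=(\eps A_N/(2d^2))^2$, the items that
are not high in their window cost at most $\eps A_N$ in total.

Each window has $A_{a_j}\ge\rho\eps A_N\ge\eps^2A_N$, so
$\tau_{a_j}\ge\eps^6A_N^2/(4d^4)$. A strict increase multiplies a positive
accumulator by at least $1+\eps$. Together with \eqref{eq:top}, this gives
\[
  \sum_jJ(a_j,b_j)\le k\log_{1+\eps}(16d^4/\eps^6)=K .
\]
By the Cauchy--Schwarz inequality,
$\sum_j\sqrt{y_{a_j,b_j}(i)}\le\sqrt{q\,\gamma_T(i)}$. Summing
\eqref{eq:window} over the windows now yields
\[
  A_N\le2\eps A_N+\frac{2A_N}m(K+qL)+2\sqrt q\,B_T=3\eps A_N+2\sqrt q\,B_T .
  \qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{cl:bet}}

\begin{proof}
We drop the index $r$ from the weights, norms and $V_t$. We work on the support
of the weights, which does not change with $t$. Let
$F_t=F(\norm{\theta_t}_t,V_t)$, so that $F_0=\omega$. We first show that
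\begin{equation}\label{eq:wealth}
  F_t\le F_{t-1}-g_t\cdot w^r_t .
\end{equation}
Use the norm $\norm\cdot=\norm\cdot_{t-1}$ and its inner product. Write
$\theta=\theta_{t-1}$, $V=V_{t-1}$, $g=g_t$ and $y=\norm g\le G$. On the ball
$\norm v\le1/(2G)$, define
\[
  f(v)=\langle v,\theta\rangle-V\norm v^2,\qquad
  \phi(v)=-\langle v,g\rangle-y^2\norm v^2 .
\]
The maximum of $f$ is $\psi(\norm\theta,V)$, and it is attained at
$v_0=\theta/(2\max\{V,G\norm\theta\})$. The maximum of $f+\phi$ is
$\psi(\norm{\theta_t},V_t)$. By the optimality of $v_0$, and since
$\norm{g+2y^2v_0}\le2y$,
\[
  f(v)\le f(v_0)-V\norm{v-v_0}^2,\qquad
  \phi(v)\le\phi(v_0)+2y\norm{v-v_0}-y^2\norm{v-v_0}^2 .
\]
Adding these and maximizing over $\norm{v-v_0}$ gives
\[
  \psi(\norm{\theta_t},V_t)\le\psi(\norm\theta,V)+\phi(v_0)+y^2/V_t .
\]
Let $z=-\langle v_0,g\rangle$. Then $|z|\le1/2$, so
$\phi(v_0)\le z-z^2\le\ln(1+z)$. Also $y^2/V_t\le\ln(V_t/V)$. The weights are
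nonincreasing in $t$, so $\norm{\theta_t}_t\le\norm{\theta_t}$, and $\psi$ is
nondecreasing in its first argument. Hence $F_t\le F_{t-1}(1+z)$. Finally,
$w_t^r(i)=F_{t-1}\pi_{t-1}(i)v_0(i)$, so $g_t\cdot w_t^r=-F_{t-1}z$. This
proves \eqref{eq:wealth}.

Now put $x=\norm{\theta_T}_T$ and $\psi=\psi(x,V_T)$. Summing \eqref{eq:wealth}
and using $\theta_T\cdot u\le Ux$ gives
\[
  \sum_tg_t\cdot(w_t^r-u)\le\omega+Ux-\frac{\omega G^2}{V_T}e^\psi .
\]
If $x=0$ we are done. Otherwise $\psi>0$, and $x\le\psi/\beta+\beta V_T$ for
all $0<\beta\le1/(2G)$. Taking $\beta=\min\{\sqrt{\psi/V_T},1/(2G)\}$ gives
\[
  x\le2\sqrt{V_T\psi}+2G\psi .
\]
If $\psi\le\Lambda$, then
$x\le\sqrt{8\Lambda(V_T+G^2\Lambda)}\le4\sqrt{\Lambda(Q+G^2\Lambda)}$, since
$\Lambda\ge1$. If $\psi>\Lambda$, we use $G\le\sqrt{V_T}$ and
$\max\{\sqrt\psi,\psi\}\le e^{\psi/2}$ to get
\[
  Ux\le4U\sqrt{V_T}\,e^{\psi/2}\le\frac{\omega G^2}{V_T}e^\psi ,
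\]
where the last step is the assumption on $\Lambda$. The claim follows in both
cases.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
The reduction is in the style of those for red-blue set cover~\cite{carr}. We
use the hardness of Label Cover~\cite{almss,raz}. For every $\zeta>0$ there is
a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a
graph $(W,E)$ and a nonempty relation $R_e\subseteq\Sigma^2$ for each edge,
distinguish the case in which some labeling $W\to\Sigma$ satisfies every edge
from the case in which no labeling satisfies more than a $\zeta$ fraction of
the edges.

Create a coordinate $(v,a)$ with $\gamma_T(v,a)=\deg v$ for each $v\in W$ and
$a\in\Sigma$. For each edge, create $N=|W||\Sigma|^2$ coordinates with
$\gamma_T=0$. For each edge $e=(v,v')$ and each $(a,a')\in R_e$, the cover has
a set consisting of $(v,a)$, $(v',a')$ and the $N$ coordinates of $e$. It also
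has all singletons $\{(v,a)\}$.

Suppose a labeling satisfies every edge. Give the value $1$ to the $|E|$ sets
that it selects, and the value $|\Sigma|$ to all other sets. Then
$\sum_ih(i)\le2N|E|$ and $\sum_i\gamma_T(i)/h(i)\le2\sum_v\deg v=4|E|$. So
$P_T(h,\mathbf 1)^2\le8N|E|^2$.

Conversely, suppose $P_T(h,\mathbf 1)^2\le C'N|E|^2$, where $C'=9C^2$. Rescale
$h$ so that $\sum_ih(i)=N|E|$. Then $\sum_i\gamma_T(i)/h(i)\le C'|E|$. All
coordinates of an edge have the same value of $h$, and this value is at most
$2$ for at least half of the edges. Let $L_v=\{a:h(v,a)\le2\}$. Each such edge
$(v,v')$ lies in a set of value at most $2$, so it has a satisfying pair in
$L_v\times L_{v'}$. Moreover,
\[
  \sum_{(v,v')\in E}\big(|L_v|+|L_{v'}|\big)=\sum_v|L_v|\deg v\le2C'|E| .
\]
So at least a quarter of the edges have a satisfying pair in
$L_v\times L_{v'}$ and also $|L_v|+|L_{v'}|\le8C'$. Label each vertex $v$
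independently and uniformly from $L_v$, or arbitrarily if $L_v$ is empty. Each
of these edges is satisfied with probability at least $1/(4C')^2$. Hence some
labeling satisfies at least a $1/(8C')^2$ fraction of the edges.

For $\zeta<1/(8C')^2$, the values of $\inf_hP_T(h,\mathbf 1)$ in the two cases
of Label Cover therefore differ by a factor of at least $\sqrt{C'/8}>C$.
\end{proof}

\end{document}
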